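\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Universal Approximation\\ by Narrow Temporal Convolutional Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
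Temporal convolutional nets (TCNs) model a system by applying one feedforward net to a sliding window of the input. Hanson and Raginsky proved that ReLU TCNs uniformly approximate continuous, causal, time-invariant input-output maps with approximately finite memory, with bounds on context length, width, and depth. Their bounds rest on a geometric construction of narrow ReLU nets due to Hanin and Sellke. We give a short, self-contained proof of the full theorem. The net is an explicit list of clipping operations attached to a cubic grid and sorted by a quadratic key, and its correctness is checked one input at a time by completing a square. The proof also shows that the constant in the depth bound can be taken independent of the context length.
\end{abstract}

\section{Introduction}

Many systems that transform sequences into sequences depend only weakly on their remote past. It is natural to model such a system by a temporal convolutional net (TCN), which sees a fixed number of recent inputs and has no feedback. The relevant notion of forgetting was made precise by \citet{boyd85} as \textit{fading memory} and by \citet{sandberg91} as \textit{approximately finite memory}, and both works obtained qualitative approximation theorems. \citet{hanson19} proved a quantitative theorem for ReLU TCNs, in which the context length and width are determined by the memory of the system and the depth is controlled by its modulus of continuity.

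Their proof has two parts of unequal difficulty. The first reduces the problem to approximating one continuous function on a $d$-dimensional cube. The second, quoted from \citet{hanin17sellke}, approximates that function by a ReLU net of width only $d+1$. Once $d$ units are spent on storing the input, a single unit is left for computation, so local approximations cannot simply be computed and added up. Hanin and Sellke instead repeatedly clip the content of that unit between two affine functions. They choose the clippings geometrically, enlarging a ball on which the approximation is valid by attaching the tips of many small cones.

In this work, we keep the clipping operation and dispense with the geometry. All the clippings are given by one formula, and one inequality shows that they work if performed in the right order. Section~\ref{sec:io} fixes the terminology. Section~\ref{sec:apx} states and proves the theorem of Hanson and Raginsky, with an explicit constant and without appeal to any other approximation result. Section~\ref{sec:comparison} compares the argument with earlier ones and identifies the ingredients that it borrows.

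\section{Input-output maps and temporal convolutional nets}
\label{sec:io}

We use the setting of \citet{hanson19}. Write $\cS$ for the space of real sequences $\bu = (u_t)_{t \in \Zp}$, where $\Zp := \{0,1,\ldots\}$. We put $u_s := 0$ for $s<0$ and $\bu_{s:t} := (u_s,\ldots,u_t)$. The \textit{right shift} $\sR$ and the \textit{window} $\sW_{t,m}$ act on $\cS$ by
\[
(\sR\bu)_s := u_{s-1}, \qquad (\sW_{t,m}\bu)_s := u_s \mathbf{1}_{\{t-m \le s \le t\}}.
\]
An \textit{input-output (i/o) map} is any map $\sF : \cS \to \cS$. It is called
\begin{itemize}
\item \textit{causal} if $(\sF\bu)_t$ is a function of $\bu_{0:t}$ alone, in which case we denote this function by $\tilde{\sF}_t : \Reals^{t+1} \to \Reals$;
\item \textit{time-invariant} if $\sF\sR^k = \sR^k\sF$ for every $k \in \Zp$.
\end{itemize}

\begin{definition} We say that $\sF$ has {\em approximately finite memory} on $\cM \subseteq \cS$ if, for each $\eps>0$, some $m \in \Zp$ satisfies
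\begin{equation}\label{eq:afm}
|(\sF\bu)_t - (\sF\sW_{t,m}\bu)_t| \le \eps \qquad \text{for all } \bu \in \cM,\ t \in \Zp.
\end{equation}
The least such $m$ is written $m^*_\sF(\eps)$.
\end{definition}

A \textit{ReLU net} of \textit{depth} $k$ is a composition $A_k \circ \ReLU \circ A_{k-1} \circ \cdots \circ \ReLU \circ A_1$, where the $A_i$ are affine and $\ReLU(z) := \max\{z,0\}$ acts coordinatewise. Its \textit{width} is the largest number of units in any of its $k-1$ hidden layers.

\begin{definition} A {\em ReLU TCN} with {\em context length} $m$ is an i/o map of the form $(\widehat{\sF}\bu)_t = \widehat{f}(\bu_{t-m:t})$, where $\widehat{f} : \Reals^{m+1} \to \Reals$ is a ReLU net. Its width and depth are those of $\widehat{f}$.
\end{definition}

\section{The universal approximation theorem}
\label{sec:apx}

Fix $R>0$ and let $\cM(R) := \{\bu \in \cS : \|\bu\|_\infty \le R\}$. Throughout, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|$ is the Euclidean norm. We consider causal maps $\sF$ with the following two properties:

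\begin{assumption}\label{as:afm} The memory of $\sF$ on $\cM(R)$ is approximately finite.
\end{assumption}

\begin{assumption}\label{as:cont} Each $\tilde{\sF}_t$ is uniformly continuous on $[-R,R]^{t+1}$. We write
\[
\omega_{t,\sF}(\delta) := \sup\big\{ |\tilde{\sF}_t(x) - \tilde{\sF}_t(z)| : x,z \in [-R,R]^{t+1},\ \|x-z\|_\infty \le \delta \big\}
\]
and $\omega^{-1}_{t,\sF}(\eta) := \sup\{\delta>0 : \omega_{t,\sF}(\delta) \le \eta\}$, which lies in $(0,\infty]$ for every $\eta>0$.
\end{assumption}

In place of the theorem of Hanin and Sellke we use the following normalized statement, proved in Section~\ref{ssec:clip}:

\begin{proposition}\label{prop:cube} Let $d,n$ be positive integers, let $Q := [-n,n]^d$, and suppose that $f : Q \to \Reals$ satisfies
\begin{equation}\label{eq:coarse}
|f(x)-f(z)| \le 6 + \|x-z\|_\infty \qquad \text{for all } x,z \in Q.
\end{equation}
Then some ReLU net $g$ of width $d+1$ and depth at most $8dn^{d+1}$ satisfies $|f-g| \le 5$ on $Q$.
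\end{proposition}

It yields Theorem~3.3 of \citet{hanson19}, with $24R$ in place of their $O(R)$:

\begin{theorem}\label{thm:main} Suppose that $\sF$ is causal and time-invariant and that Assumptions~\ref{as:afm} and~\ref{as:cont} hold. Given $\eps>0$ and $\gamma \in (0,1)$, put
\[
m := m^*_\sF(\gamma\eps), \qquad \delta := \omega^{-1}_{m,\sF}\big((1-\gamma)\eps\big), \qquad n := \lfloor 6R/\delta \rfloor + 1.
\]
Then there is a ReLU TCN $\widehat{\sF}$ of context length $m$, width $m+2$, and depth at most $8(m+1)n^{m+2}$ for which
\[
\sup_{\bu \in \cM(R)} \|\sF\bu - \widehat{\sF}\bu\|_\infty < \eps.
\]
Whenever $\delta$ is finite, this depth is at most $(24R/\delta)^{m+2}$.
\end{theorem}

\begin{remark} The case $\delta = \infty$ is degenerate. The range of $\tilde{\sF}_m$ on $[-R,R]^{m+1}$ then has length at most $(1-\gamma)\eps$, and its midpoint, a constant net of depth one, can serve as $\widehat{f}$ below.
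\end{remark}

\begin{proof} Let $d := m+1$ and $\eta := (1-\gamma)\eps$, and define $f(x) := \frac{6}{\eta}\tilde{\sF}_m(Rx/n)$ on $[-n,n]^d$. Since $6R/n<\delta$, the values of $f$ at two points within $\ell^\infty$ distance $6$ differ by at most $6$. Cutting the segment from $x$ to $z$ into $\lceil \|x-z\|_\infty/6 \rceil$ equal pieces gives \eqref{eq:coarse}. With $g$ from Proposition~\ref{prop:cube}, the net $\widehat{f}(x) := \frac{\eta}{6}\,g(nx/R)$ has the same width and depth as $g$, and
\begin{equation}\label{eq:static}
|\tilde{\sF}_m - \widehat{f}\,| \le \tfrac56\eta \qquad \text{on } [-R,R]^{m+1}.
\end{equation}

Let $\widehat{\sF}$ be the TCN defined by $\widehat{f}$. Given $\bu \in \cM(R)$ and $t \in \Zp$, the sequence $\bv := (u_{t-m},\ldots,u_t,0,0,\ldots)$ satisfies $\sR^m\sW_{t,m}\bu = \sR^t\bv$. Apply $\sF$ to both sides and evaluate at time $t+m$. By time invariance,
\[
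(\sF\sW_{t,m}\bu)_t = (\sF\bv)_m = \tilde{\sF}_m(\bu_{t-m:t}).
\]
The choice of $m$ and \eqref{eq:static} now give $|(\sF\bu)_t - (\widehat{\sF}\bu)_t| \le \gamma\eps + \frac56\eta$. This bound is smaller than $\eps$ and does not depend on $\bu$ or $t$.

Finally, $\omega_{m,\sF}$ is constant on $[2R,\infty)$, so a finite $\delta$ is at most $2R$. In that case $n \le 8R/\delta$, and the last claim follows from $8(m+1) \le 3^{m+2}$.
\end{proof}

\subsection{The sorted clipping construction}
\label{ssec:clip}

The net will keep a single number $y$ and clip it many times. For each input $x$, one of the clippings brings $y$ close to $f(x)$, whatever its previous value. We order the clippings so that no later one can undo this.

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
\textit{1) Construction.} Let $P := \{-n+1,-n+3,\ldots,n-1\}^d$, a grid of $n^d$ points with spacing $2$. For $p \in P$, put $c_p := \sup_{z \in Q}\big(f(z) - \|z-p\|_\infty\big) - 3$. Then
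\begin{equation}\label{eq:center}
|c_p - f(x)| \le 3 + \|x-p\|_\infty \qquad \text{for all } x \in Q.
\end{equation}
Indeed, the lower bound on $c_p$ comes from taking $z=x$, and the upper bound from \eqref{eq:coarse} and the triangle inequality.

To each pair $(p,j)$, where $p \in P$ and $j$ is an integer with $|j|<2dn$, attach the affine function
\begin{equation}\label{eq:square}
s_{p,j}(x) := j - 2\langle p, x-p\rangle = \big(j+\|p\|^2\big) + \|x-p\|^2 - \|x\|^2.
\end{equation}
Sort these $N = (4dn-1)n^d$ pairs in nondecreasing order of the key $j+\|p\|^2$, breaking ties arbitrarily. Starting from $y=0$, perform for each pair in turn the update
\begin{equation}\label{eq:clip}
y \leftarrow \max\big\{c_p - s_{p,j}(x),\ \min\{c_p + s_{p,j}(x),\ y\}\big\},
\end{equation}
and let $g(x)$ be the final value of $y$.

\smallskip
\textit{2) Error.} Fix $x \in Q$. Round each coordinate of $x$ to a nearest grid value to obtain $q \in P$ with $\|x-q\|_\infty \le 1$, and let $k := \lceil 2\langle q,x-q\rangle \rceil$. Then $|k| \le 2d(n-1)$, so $(q,k)$ is on the list, and $0 \le s_{q,k}(x) < 1$. Just after this pair is processed we have $|y-c_q| \le 1$, and hence $|y-f(x)| \le 5$ by \eqref{eq:center}.

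Let $(p,j)$ be any later pair, and put $r := \|x-p\|_\infty$. By \eqref{eq:square} and the ordering,
\begin{equation}\label{eq:key}
s_{p,j}(x) \ge s_{p,j}(x) - s_{q,k}(x) \ge \sum_{i=1}^d \big[(x_i-p_i)^2 - (x_i-q_i)^2\big] \ge \max\{0,r^2-1\} \ge r-1.
\end{equation}
The third inequality holds because every summand is nonnegative by the choice of $q$, and a summand with $|x_i-p_i| = r$ is at least $r^2-1$. Together with \eqref{eq:center}, this gives
\[
c_p + s_{p,j}(x) \ge f(x)-4 \qquad\text{and}\qquad c_p - s_{p,j}(x) \le f(x)+4.
\]
So neither the minimum nor the maximum in \eqref{eq:clip} can move $y$ out of $[f(x)-5,f(x)+5]$. Hence $|g(x)-f(x)| \le 5$.

\smallskip
\textit{3) Width and depth.} The computation consists of $2N$ operations, each replacing $y$ by
\[
\max\{\ell(x),y\} = \ell(x) + \ReLU(y-\ell(x)) \qquad\text{or}\qquad \min\{\ell(x),y\} = \ell(x) - \ReLU(\ell(x)-y)
\]
for some affine $\ell$. Give each operation one hidden layer, made of the ReLU unit just displayed and the $d$ units $\ReLU(x_i+n)$, which equal $x_i+n$ on $Q$. Both $x$ and the updated $y$ are affine functions of the outputs of this layer, so they are available to the next layer or to the final affine map. The resulting net computes $g$ on $Q$ and has width $d+1$ and depth $2N+1 \le 8dn^{d+1}$.
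\end{proof}

\section{Comparison of constructions}
\label{sec:comparison}

The closest earlier argument is that of \citet{hanin17sellke}, and several of our ingredients come from it. These are the form of the update \eqref{eq:clip} (their Proposition~4 and Lemma~5), the subdivision of a segment that gives \eqref{eq:coarse}, and the idea of working from the center of the domain outward. Step~3 is their Proposition~2, which builds on \citet{hanin17}. Our formula for $c_p$ is a shifted version of the Lipschitz envelope of \citet{mcshane34}, and \eqref{eq:square} is the identity behind the lifting of Voronoi diagrams to a paraboloid \citep{edelsbrunner86}. The passage from i/o maps to functions on a cube is that of \citet{hanson19}, with their two cases $t \ge m$ and $t<m$ merged into one shift identity.

What is new, to our knowledge, is the sorted list and its verification by \eqref{eq:key}. At the corresponding point, Hanin and Sellke prove a lemma that extends an approximation from a subset of a planar sector to a small triangle at its apex. They then construct suitable triangles from chords and tangents of two concentric circles, and rotate the configuration to handle higher dimensions. Finally, they cover a sphere by small balls to complete one increase of the radius, and iterate over radii. None of these steps is needed here, and the depth is read off from the length of the list. A growing convex region is still implicit in our construction: the key of $(q,k)$ is the ceiling of the convex function $\max_{p \in P}(2\langle p,x\rangle - \|p\|^2)$, so the approximation becomes valid on its successive sublevel sets. However, the proof never has to describe or cover these sets.

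The cubic grid also suits the $\ell^\infty$ modulus in Assumption~\ref{as:cont}. The depth bound of Hanin and Sellke for accuracy $\eta$ on a compact set $K \subset \Reals^d$ is $(O(\operatorname{diam} K)/\omega_f^{-1}(\eta))^{d+1}$, where both the diameter and the modulus of continuity $\omega_f$ are Euclidean. The cube $[-R,R]^{m+1}$ has diameter $2R\sqrt{m+1}$, so a direct application leaves a factor $\sqrt{m+1}$ inside the $O(R)$, which is then raised to the power $m+2$. Theorem~\ref{thm:main} has no such factor. We do not claim that the exponent is optimal; for $m=0$, Hanin and Sellke observe that it can be lowered to one.

Other constructions of narrow nets relax either the width or the norm. Those of \citet{hanin17} for general continuous functions and of \citet{kidger20} use at least $d+2$ units per layer. The narrow ReLU constructions of \citet{park21} and \citet{hernandez26} encode the grid cell containing the input, but only outside a small exceptional set, and so give $L^p$ estimates. Theorem~\ref{thm:main} requires width $d+1$ and a uniform error bound together. Sorted clipping provides both, because \eqref{eq:key} holds at every point of the cube, including the boundaries between cells.

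\end{document}
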